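\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cond}{\mathfrak f}

\title{The Maynard--Tao sieve across scales: large deviations of primes in short intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maynard--Tao sieve finds about $\frac14\log H$ primes in intervals of fixed length $H$. We prove that this is one end of a two-sided law, valid for all lengths up to a small power of the height $x$. The square root of the weighted number of primes in an interval of length $H$ can be moved from the square root of its mean by $(\frac12-o(1))\sqrt L$, upwards or (as far as zero) downwards, where $L=\min\{\log H,\log(\log x/\log H)\}\to\infty$.

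For $\log^2x\le H\le x^{o(1)}$ it follows unconditionally that $\vartheta(n+H)-\vartheta(n)$ departs from its mean, in both directions, by at least $(1-o(1))\sqrt{H\log x\,\log(\log x/\log H)}$. This is an unbounded multiple of the conjectured standard deviation. Beyond the range of Maier's method, earlier two-sided results gave a bounded multiple and assumed the generalized Riemann hypothesis.

The same weights give runs of $(\log\log x)^{1+1/\varphi(q)-o(1)}$ consecutive primes in any fixed reduced class modulo $q$, improving Maynard's bound of order $\log\log x$.
\end{abstract}

\noindent
The Maynard--Tao sieve turns a large value of a variational constant $M_k$ into many primes in translates of an admissible $k$-tuple \cite{May15,Polymath}. A product of $k$ copies of the profile $1/(c+(k-1)t)$ already attains $\log k+O(1)$ \cite{Polymath}. Roeling \cite{Roeling} recently certified the quotient of this product for $k$ up to $1.88\times10^9$ and described its limiting defect by a stable law. Two features of that analysis are our starting point. The quotient is an expectation over one sum of independent variables, so its evaluation hardly depends on $k$. Also, the logarithm comes from the $1/t$ tail of the profile, whose shape does not involve $k$. This suggests that the sieve should remain useful with far more shifts than are usually allowed, even when a typical translate already contains many primes.

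The underlying question is how far the number of primes in $(n,n+H]$, for $x<n\le2x$, can depart from its mean. Write $\vartheta(t)=\sum_{p\le t}\log p$, and $\log_j$ for the $j$-fold logarithm. For $H\le\log x$, Maynard \cite{May16} found intervals with $\gg\log H$ primes, using at most $(\log x)^{1/5}$ shifts. For longer intervals, Maier's matrix method \cite{Maier,HM} gives very large deviations. Granville and Soundararajan \cite{GS} carried it as far as $H=\exp(c\sqrt{\log x/\log_2x})$, where the deviation falls to $H^{1/2+o(1)}$. Much less is known beyond that point. Montgomery and Soundararajan \cite{MS} conjecture that $\vartheta(n+H)-\vartheta(n)$ is approximately normal with variance $H\log(x/H)$, so that it must stray by arbitrarily many standard deviations. For $H=x^{o(1)}$ outside Maier's range, the strongest two-sided result known to us is that of Goldston and Y\i ld\i r\i m \cite[Theorem 3]{GY}. It gives half of one standard deviation, on the generalized Riemann hypothesis (GRH).

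Here we run a sieve of Maynard--Tao type on all $H$ shifts at once, with $H$ as large as a small power of $x$. One formula then covers bounded gaps, dense clusters and deviations of unboundedly many standard deviations. All results are unconditional.

\section*{Overview of the construction}

To each shift $h$ we attach a divisor sum with constant term $1$ and further coefficients proportional to $a_h/\log d$, where the amplitude $a_h$ is any real number. The weight is the square of the product of these sums, truncated at a level $R$ slightly below $x^{1/4}$. It multiplies the probability that $n+h$ is prime by about $(1+a_h)^2$.

The profile $1/t$, with $t=\log d$, maximizes $\int F$ for given $\int tF^2$, and $L$ is essentially the length of the available range of $\log t$. Suppose the interval holds $\mu$ primes on average, and give a common amplitude $\Gamma$ to the shifts without small prime factors. The truncation is then harmless as long as $\mu\Gamma^2<L/4$, and the mean count becomes $\mu(1+\Gamma)^2$. Thus $\sqrt\mu$ can be shifted by almost $\frac12\sqrt L$. Bounded gaps correspond to very large $\Gamma$. The case $\Gamma=-1$ is, in substance, the weight introduced for long gaps in \cite{OpenAI}. Long intervals correspond to very small $\Gamma$.

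In the last case the relative change in the count is only about $H^{-1/2}$, far below the precision of the usual sieve asymptotics. Three devices recover it. We compare the sums with and without a prime directly, so that the truncation error carries a factor $\Gamma$. We normalize the weight so that it does not bias the small primes. Finally, we show that the contribution of each non-trivial Dirichlet character cancels in the sum over $h$, so that Gallagher's prime number theorem can replace GRH.

\section*{One square-root law holds from bounded lengths to small powers}

For real $x$ and an integer $H$ with $3\le H\le x$, put
\[
L=\min\Bigl\{\log H,\ \log\frac{\log x}{\log H}\Bigr\},\qquad
N(n)=\frac{\vartheta(n+H)-\vartheta(n)}{\log x},
\]
\[
\kappa=\frac{\vartheta(2x)-\vartheta(x)}{x},\qquad \mu=\frac{\kappa H}{\log x}.
\]
For $x<n\le2x$, the function $N(n)$ counts the primes in $(n,n+H]$, each with weight $1+O(1/\log x)$. Its mean is essentially $\mu$. We keep the factor $\kappa=1+o(1)$ because the classical prime number theorem does not determine it to within $H^{-1/2}$.

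\begin{theorem}[Square-root law]\label{thm:main}
For every $\varepsilon\in(0,\frac12)$ there is $L_0$ such that, whenever $L\ge L_0$, each of the inequalities
\begin{align}
\sqrt{N(n)}&\ge\sqrt\mu+\bigl(\tfrac12-\varepsilon\bigr)\sqrt L,\label{eq:up}\\
\sqrt{N(n)}&\le\max\bigl\{0,\ \sqrt\mu-\bigl(\tfrac12-\varepsilon\bigr)\sqrt L\bigr\}\label{eq:down}
\end{align}
holds for at least $x^{1-\varepsilon}$ integers $n\in(x,2x]$.
\end{theorem}

The hypothesis says only that $H_0(\varepsilon)\le H\le x^{\delta(\varepsilon)}$. When $H\le\log x$ we have $L\ge\log H-\log_2H$, so \eqref{eq:up} gives intervals with
\[
\bigl(\tfrac14-o(1)\bigr)\log H\quad\text{primes, uniformly for } H\le\log x,\ H\to\infty.
\]
For fixed $H$ this is the Maynard--Tao theorem, and Zhang-type estimates improve the constant slightly \cite{Stadlmann}. For growing $H$, the constant in \cite{May16} is unspecified. In particular, some intervals of length $\log x$ contain $(\frac14-o(1))\log_2x$ primes.

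\section*{Primes stray by unboundedly many standard deviations}

At the other end of the range, $\mu$ is much larger than $L$ and the cross term in the square dominates.

\begin{corollary}\label{cor:omega}
For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $x$ and all integers $H$ with $\log^2x\le H\le x^\delta$, and for both choices of sign,
\begin{equation}\label{eq:omega}
\boxed{\ \max_{x<n\le2x}\ \pm\bigl(\vartheta(n+H)-\vartheta(n)-\kappa H\bigr)\ \ge\ (1-\varepsilon)\sqrt{H\log x\,\log\frac{\log x}{\log H}}\ .\ }
\end{equation}
The same lower bound holds for $\max_n|\vartheta(n+H)-\vartheta(n)-H|$. For an unbounded set of $x$, independent of $H$, \eqref{eq:omega} holds for both signs with $H$ in place of $\kappa H$.
\end{corollary}

For example, take $H$ of size $\exp((\log x)^b)$ with $\frac12\le b<1$, which is beyond the range of \cite{GS}. The deviations are then at least $\sqrt{(1-b-o(1))H\log x\log_2x}$. The bound of \cite{GY} for these lengths is $(\frac12-o(1))\sqrt{H\log x}$ on GRH.

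\section*{Unequal amplitudes lengthen runs of congruent primes}

Shiu \cite{Shiu} proved that every reduced class $a\bmod q$ contains runs of
\[
\gg_q\Bigl(\frac{\log_2x\,\log_4x}{(\log_3x)^2}\Bigr)^{1/\varphi(q)}
\]
consecutive primes of size at most $x$, with a slightly better bound for $a\equiv\pm1$. Maynard \cite{May16} obtained $\gg\log_2x$ by a different method. Taking $a_h=-1$ on the unwanted shifts and $a_h=0$ elsewhere multiplies the two bounds.

\begin{theorem}\label{thm:runs}
Let $q\ge3$ and $(a,q)=1$. For all $x\ge x_0(q)$, the interval $(x,3x]$ contains a run of
\[
\gg_q\ \log_2x\,\Bigl(\frac{\log_2x\,\log_4x}{(\log_3x)^2}\Bigr)^{1/\varphi(q)}
\]
consecutive primes, all congruent to $a$ modulo $q$.
\end{theorem}

For $q=3$ and $q=4$ the runs have length $(\log_2x)^{3/2-o(1)}$.

\section*{Discussion}

The logarithm in $M_k\sim\log k$ counts scales of divisors. Their number is limited by the number of shifts when $H$ is small, and by the condition $d>H$ when $H$ is large. These are the two terms in the definition of $L$.

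Several ingredients have earlier sources. A square-root law with a bounded shift appears in the work of Goldston, Pintz and Y\i ld\i r\i m \cite{GPY}, for $H\asymp\log x$. Detecting deviations with the square of a divisor sum goes back to \cite{GY}, and is parallel to the resonance method \cite{Sound}. The reduction to independent variables follows \cite{May15,Polymath,Roeling}. Using a constant term to cancel the value of the weight on primes is the idea of \cite{OpenAI}, and the preliminary sieve in Theorem~\ref{thm:runs} is Shiu's. What we add is the use of general amplitudes and their analysis, for up to $x^\delta$ shifts, with errors below the standard deviation.

Theorem~\ref{thm:main} is not the best result in every range. Maier's method is stronger once $H$ is a large multiple of $\log x\log_2x$, for as long as that method applies. The prime-free intervals given by \eqref{eq:down} are shorter than those of \cite{OpenAI}, where an Erd\H os--Rankin construction is also used. For $H=x^\alpha$ with small fixed $\alpha$ we obtain about $\sqrt{\log(1/\alpha)}$ standard deviations, a number that does not grow with $x$. The normal approximation suggests extremes of order $\sqrt H\log x$ for long intervals, and we make no claim of optimality.

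\section*{Methods}

\section{The weight and its mean values}

\subsection{Quoted results and parameters}

For a primitive character $\chi$ of conductor $\cond$, put $\vartheta(\chi)=\sum_{x<p\le2x}\chi(p)\log p$. The trivial character $\chi_0$ has conductor $1$, and $\vartheta(\chi_0)=\kappa x$. We use three standard results.

\begin{itemize}
\item[(V)] \emph{Vaughan's mean value theorem} \cite[Chapter 28]{Davenport}. For $1\le U\le x$,
\[
\sum_{\cond\le U}\frac{\cond}{\varphi(\cond)}\sideset{}{^*}\sum_{\chi\bmod\cond}|\vartheta(\chi)|\ll\bigl(x+x^{5/6}U+x^{1/2}U^2\bigr)\log^4x .
\]
\item[(G)] \emph{Gallagher's prime number theorem} \cite[Theorem 7]{Gallagher}. There is an absolute $\eta_0>0$ such that, for large $x$, the sum of $|\vartheta(\chi)|$ over the non-trivial primitive characters with $\cond\le x^{\eta_0}$, omitting at most one exceptional character, is at most $x/2$. The exceptional conductor has a prime factor $p_0\gg\log_2x$ (see \cite[Section 2]{FMT}). In particular, the sum over all primitive characters with $\cond\le x^{\eta_0}$ is $O(x)$.
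\item[(S)] \emph{Sieve summation} \cite[Lemma 6.1]{May15}. Let $g$ be multiplicative and supported on squarefree integers, with $0\le g(p)\le1$. Suppose that $K\ge1$ and
\[
-K\le\sum_{u\le p<v}\frac{g(p)\log p}{1+g(p)}-\log\frac vu\le O(1)\qquad(2\le u\le v).
\]
Then $\sum_{\log d\le t}g(d)=(t+O(K))\prod_p(1+g(p))(1-1/p)$ for $t\ge0$.
\end{itemize}

Fix $0<\eta\le\min\{1/100,\eta_0/6\}$. Implied constants may depend on $\eta$. We assume that $L$ is large in terms of $\eta$, and $o(1)$ refers to $L\to\infty$, which forces $H,x\to\infty$. Put
\[
z=H^{1/\eta},\qquad P=\prod_{p\le z}p,\qquad P'=\prod_{z<p\le x}p,\qquad V=\frac{\varphi(P)}P\asymp\frac1{\log H},
\]
\[
R=x^{1/4-4\eta},\qquad r=e^{(1-\eta)L},\qquad t_0=\frac{\log x}r,\qquad t_1=e^{-\eta L}\log x .
\]
The definition of $L$ gives
\begin{equation}\label{eq:r}
r\le H^{1-\eta},\qquad r\le(\log x)^{1-\eta},\qquad r\log H\le e^{-\eta L}\log x,\qquad (H\log x)^{r}=x^{o(1)} .
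\end{equation}
We write $\E$ for the mean of a periodic function of $n$ over a period, $\E'$ for the mean over $n\bmod P'$, and $\E'_h$ for the mean over those $n\bmod P'$ with $(n+h,P')=1$.

\subsection{The profile}

Let $g$ be the multiplicative function on squarefree integers with $g(p)=1/(p-H)$ for $p>z$ and $g(p)=0$ for $p\le z$. In this section $d$ and $d_h$ run over the support of $g$. By (S) with $K\asymp\log z$,
\[
\sum_{\log d\le t}g(d)=V't+O(1),\qquad V'=V\bigl(1+O(H/z)\bigr).
\]
Let $f(d)=1/\log d$ if $t_0<\log d\le t_1$, and $f(d)=0$ otherwise. Since $Vt_0\gg e^{\eta L}$, partial summation gives
\begin{equation}\label{eq:m}
m_0:=\sum_df(d)^2g(d)\sim\frac V{t_0},\qquad m_1:=\sum_df(d)g(d)\sim(1-2\eta)VL ,
\end{equation}
and therefore
\begin{equation}\label{eq:sigma}
\sigma:=\frac{m_0}{m_1^2}\asymp\frac r{VL^2\log x}\ll e^{-\eta L}.
\end{equation}
For any integer $b\ge1$ we have $f(bd)\le1/\max\{t_0,\log d\}$, and $f(bd)=0$ if $\log d>t_1$. Hence
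\begin{equation}\label{eq:dom}
\sum_df(bd)^2g(d)\ll m_0,\qquad \sum_df(bd)g(d)\ll m_1 .
\end{equation}

Put $\psi_p(m)=-1$ if $p\mid m$ and $\psi_p(m)=g(p)$ otherwise, and let $\psi_d=\prod_{p\mid d}\psi_p$. Given amplitudes $\mathbf a\in\mathbb R^H$, set $u_h(1)=1$ and $u_h(d)=a_hf(d)/m_1$ for $d>1$, and define
\begin{equation}\label{eq:lambda}
\lambda_{\mathbf a}(n)=\sum_{d_1\cdots d_H\le R}\ \prod_{h=1}^Hu_h(d_h)\,\psi_{d_h}(n+h),\qquad Z=\prod_{h=1}^H(1+\sigma a_h^2).
\end{equation}
Grouping the terms by the set $A=\{h:d_h>1\}$ gives
\begin{equation}\label{eq:Phi}
\lambda_{\mathbf a}=\sum_{|A|\le r}\Phi_A\prod_{h\in A}a_h,\qquad
\Phi_A(n)=\sum_{\substack{(d_h)_{h\in A}\\ \prod d_h\le R}}\ \prod_{h\in A}\frac{f(d_h)}{m_1}\psi_{d_h}(n+h).
\end{equation}
Larger sets do not occur, because $\log R/t_0\le r$.

\subsection{Probabilistic reduction}

\begin{proposition}\label{prop:local}
Let $\mathbf a\in\mathbb R^H$ and $\lambda=\lambda_{\mathbf a}$. Put $\delta=e^{-\eta L}$ if
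\begin{equation}\label{eq:budget}
\sum_ha_h^2\le(1-\eta)\,m_1\log R,
\end{equation}
and $\delta=1$ otherwise. For every $h\le H$ and every non-principal character $\chi$ modulo $P'$,
\begin{align}
\E'\lambda^2&=Z(1+O(\delta)),\label{eq:a}\\
\E'_h\lambda^2&=(1+a_h)^2\,\E'\lambda^2+O\Bigl(Z(1+|a_h|)^2(\sigma a_h^2+H^{-2})+Z\delta(|a_h|+a_h^2)\Bigr),\label{eq:b}\\
\E'_h\bigl[\lambda^2\chi(n+h)\bigr]&\ll Z(1+|a_h|)^2H^{-2}.\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
\emph{The independent model.} The function $\lambda$ depends only on the array $\xi_{p,i}=\one_{p\mid n+i}$, where $p\mid P'$ and $i\le H$. Formula \eqref{eq:lambda} defines it for every array of zeros and ones. Let $\mathbf E$ and $\mathbf P$ refer to independent entries with $\mathbf P(\xi_{p,i}=1)=g(p)/(1+g(p))$. Let $\mathbf E_h$ be the expectation given that $\xi_{p,h}=0$ for all $p$. Each $\psi_p$ has mean $0$ and mean square $g(p)$. So the products $\prod_i\psi_{d_i}$ are orthogonal, with mean squares $\prod_ig(d_i)$.

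Let $T_1,\dots,T_H$ be independent, where $T_i=\log d$ with probability $u_i(d)^2g(d)/(1+\sigma a_i^2)$, and let $T$ be their sum. Then $0\le T_i\le t_1$. Also $\mathbf ET_i\le a_i^2/m_1$, because $f(d)^2\log d=f(d)$. Under \eqref{eq:budget}, $T$ has mean at most $(1-\eta)\log R$ and variance at most $t_1\log R$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\mathbf P(T>\log R-t_1)\ll\delta ,
\end{equation}
which is trivial when $\delta=1$. By orthogonality, $\mathbf E\lambda^2=Z\,\mathbf P(T\le\log R)=Z(1+O(\delta))$.

Put $X=\log R-\sum_{i\ne h}T_i$ and $Z_h=Z/(1+\sigma a_h^2)$. Under $\mathbf E_h$, the function $\psi_d$ at the shift $h$ equals $g(d)$. Hence
\[
\mathbf E\lambda^2=Z_h\,\mathbf E\bigl[1+\sigma a_h^2G_0(X);\,X\ge0\bigr],\qquad
\mathbf E_h\lambda^2=Z_h\,\mathbf E\bigl[(1+a_hG_1(X))^2;\,X\ge0\bigr],
\]
where $G_j(t)$ is the proportion of the sum $m_j$ that comes from $\log d\le t$. We have $0\le G_j\le1$, and $G_1(X)=1$ unless $X<t_1$. Thus
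\[
(1+a_hG_1(X))^2-(1+a_h)^2(1+\sigma a_h^2G_0(X))\ll\sigma a_h^2(1+|a_h|)^2+(|a_h|+a_h^2)\one_{X<t_1}.
\]
With \eqref{eq:cheb}, this proves \eqref{eq:b} for the independent model.

\emph{Collisions.} For a prime $p\mid P'$ and a set $A$ of at most two shifts, we claim that
\begin{equation}\label{eq:coll}
\mathbf E\Bigl[\lambda^2\prod_{i\in A}\xi_{p,i}\Bigr]\ll\frac Z{p^{|A|}},\qquad
\mathbf E_h\Bigl[\lambda^2\prod_{i\in A}\xi_{p,i}\Bigr]\ll\frac{Z(1+|a_h|)^2}{p^{|A|}} .
\end{equation}
In the second bound we may assume $h\notin A$. Setting $\xi_{p,i}=1$ turns $\psi_{pd}$ into $-\psi_d$ at the shift $i$. The coefficients of $\lambda$ in the remaining variables are therefore bounded by the products $\prod_i|u_i(d_i)|$, with $|u_i(d)|$ replaced by $|u_i(d)|+|u_i(pd)|$ for $i\in A$. Under $\mathbf E_h$, the factor at $h$ is also replaced by the constant $\sum_d|u_h(d)|g(d)=1+|a_h|$. By \eqref{eq:dom},
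\[
\sum_{p\nmid d}\bigl(|u_i(d)|+|u_i(pd)|\bigr)^2g(d)\ll1+\sigma a_i^2 .
\]
Orthogonality and $\mathbf P(\xi_{p,i}=1)\ll1/p$ now give \eqref{eq:coll}.

Call it a collision if $\xi_{p,i}=\xi_{p,j}=1$ for some $p$ and some $i\ne j$. For uniform $n\bmod p$, the probability that $p\mid n+i$ is exactly $g(p)$ times the probability that $p$ divides none of $n+1,\dots,n+H$. So $\E'$ and $\E'_h$ are exactly $\mathbf E$ and $\mathbf E_h$ conditioned on the absence of collisions. Since $H^2\sum_{p>z}p^{-2}\ll H^{-2}$, a union bound and \eqref{eq:coll} give
\[
\E'\lambda^2=\mathbf E\lambda^2+O(ZH^{-2}),\qquad \E'_h\lambda^2=\mathbf E_h\lambda^2+O\bigl(Z(1+|a_h|)^2H^{-2}\bigr).
\]
This proves \eqref{eq:a} and \eqref{eq:b}.

\emph{Characters.} Choose a prime $p>z$ dividing the conductor of $\chi$. Let $\mathcal F$ be the event that $p\mid n+i$ for some $i\le H$. Let $\lambda_0$ be the value of $\lambda$ when every $\xi_{p,i}$ is replaced by $0$. As $\lambda_0$ does not depend on $n\bmod p$, we have $\E'_h[\lambda_0^2\chi(n+h)]=0$. Also $\lambda=\lambda_0$ off $\mathcal F$, so
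\[
\bigl|\E'_h[\lambda^2\chi(n+h)]\bigr|\le\E'_h[\lambda^2;\mathcal F]+\E'_h[\lambda_0^2;\mathcal F]\le\E'_h[\lambda^2;\mathcal F]+\frac{H}{p-H}\,\E'_h\lambda^2 .
\]
By \eqref{eq:coll} with $|A|\le1$, this is $\ll Z(1+|a_h|)^2H/p$, which gives \eqref{eq:c}.
\end{proof}

The same comparison with the independent model shows that
\begin{equation}\label{eq:Phi2}
\E'\Phi_A^2\le2\,\mathbf E\Phi_A^2\le2\sigma^{|A|}\le2 .
\end{equation}

\subsection{Transfer to the primes}

Let $W$ be an integer with no prime factor above $z$. A \emph{sieve weight with base $W$} is a function
\[
\nu(n)=\sum_jc_j\,\one_{n\equiv b_j\,(q_j)}\,\Phi_{A_j}(n)\Phi_{A'_j}(n),\qquad q_j\mid W,\quad q_j\le x^\eta,\quad\sum_j|c_j|\le x^{2\eta}.
\]
Write $\theta(m)=\log m$ for prime $m$, and $\theta(m)=0$ otherwise. Sums over $n$ run over $x<n\le2x$.

\begin{lemma}\label{lem:transfer}
A sieve weight satisfies $|\nu|\le x^{1/2}$, $\sum_n\nu(n)=x\,\E\nu+O(x^{1/2})$ and $\sum_n\nu(n)^2\ll x^{1+7\eta}$. For $1\le h\le H$,
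\begin{equation}\label{eq:transfer}
\sum_n\nu(n)\theta(n+h)=\sum_\chi\vartheta(\chi)\,\E\bigl[\nu(n)\overline\chi(n+h)\,\big|\,(n+h,WP')=1\bigr]+O(x^{1-2\eta}),
\end{equation}
where $\chi$ runs over the primitive characters with $\cond\mid WP'$ and $\cond\le x^{6\eta}$.
\end{lemma}

\begin{proof}
Substitute $\psi_p(m)=g(p)-(1+g(p))\one_{p\mid m}$ in \eqref{eq:Phi}. Then $\Phi_A$ becomes a combination of products $\prod_h\one_{e_h\mid n+h}$ with $\prod_he_h\le R$. By \eqref{eq:dom}, each coefficient is at most $C^r2^{\Omega/2}$ in absolute value, where $C$ is a constant and
\[
\Omega=\frac{2\log R}{\log z}\le\frac{\eta\log x}{2\log H}.
\]
In $\Phi_A\Phi_{A'}$, a product of two such terms vanishes unless each prime is attached to a single shift. Otherwise it is the indicator of a class to a modulus $q\mid P'$ with $q\le R^2$. A given $q$ has at most $\Omega$ prime factors, so it arises at most $(3H)^\Omega$ times. Its coefficients therefore have total size at most $C^{2r}(6H)^\Omega\le x^\eta$. Consequently
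\[
\nu(n)=\sum_{\substack{q\le Q\\ q\mid WP'}}\ \sum_{b\bmod q}c(q,b)\one_{n\equiv b\,(q)},\qquad Q=x^{1/2-7\eta},\qquad\sum_{b}|c(q,b)|\le x^{3\eta}.
\]
The first three assertions follow, the third from $\sum_{q,q'\le Q}(x/[q,q']+1)\ll x\log^3x$.

The left side of \eqref{eq:transfer} equals $\sum_{x<p\le2x}\nu(p-h)\log p+O(Hx^{1/2}\log x)$. For the indicator of $b\bmod q$, the conditional mean in \eqref{eq:transfer} is $\overline\chi(b+h)/\varphi(q)$ if $(b+h,q)=1$ and $\cond\mid q$, and it is $0$ otherwise. So the sum over $p$ is exactly the sum over all primitive $\chi$ with $\cond\mid WP'$. By (V) on dyadic ranges, the conductors above $x^{6\eta}$ contribute
\[
\ll x^{3\eta}\log x\sum_{x^{6\eta}<\cond\le Q}\frac1{\varphi(\cond)}\sideset{}{^*}\sum_{\chi\bmod\cond}|\vartheta(\chi)|
\ll x^{3\eta}\bigl(x^{1-6\eta}+x^{5/6}+x^{1/2}Q\bigr)\log^6x\ll x^{1-2\eta}.\qedhere
\]
\end{proof}

\section{The square-root law}

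\subsection{Small primes}

Let $\tau$ be real with $\tau^2\le(\frac14-6\eta)L$. Put $\Gamma=\tau/\sqrt\mu$ and $\beta=\sigma\Gamma^2$. By \eqref{eq:r} and \eqref{eq:sigma},
\begin{equation}\label{eq:beta}
|\Gamma|\le\log x,\qquad\beta\le\frac r{HV}\le1 .
\end{equation}
To meet \eqref{eq:budget}, the amplitude $\Gamma$ must be spent essentially only on the shifts with $(n+h,P)=1$. The next two lemmas show that this can be done without biasing their number. Both are proved in the Supplementary Methods.

\begin{lemma}\label{lem:var}
For every Dirichlet character $\chi$ modulo $P$,
\[
\E\Bigl|\sum_{h\le H}\chi(n+h)-HV\one_{\chi\ \mathrm{principal}}\Bigr|^2\ll HV .
\]
\end{lemma}

\begin{lemma}\label{lem:small}
There are real functions $w$ and $\rho\ge0$ of period $P$, with $w(m)=1$ whenever $(m,P)=1$, such that the following hold for $a_h=\Gamma w(n+h)$ and $\nu(n)=\rho(n)\lambda_{\mathbf a}(n)^2$.
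\begin{itemize}
\item[(i)] $\rho Z\le3$ for all $n$.
\item[(ii)] Outside a proportion $O(H^{-1/3})$ of the classes $n\bmod P$, we have $\rho Z\ge\frac18$ and $\sum_hw(n+h)^2\le(1+\eta)HV$.
\item[(iii)] There is a sieve weight $\tilde\nu\ge\nu$ with base $P$ and $\E(\tilde\nu-\nu)\le(H\log x)^{-2}$.
\end{itemize}
\end{lemma}

\subsection{The weighted mean of the prime count}

\begin{proposition}\label{prop:mean}
The weight $\tilde\nu$ satisfies $\sum_n\tilde\nu(n)\gg x$ and
\[
\frac{\sum_n\tilde\nu(n)N(n)}{\sum_n\tilde\nu(n)}=(\sqrt\mu+\tau)^2+O\bigl(e^{-\eta L/2}(1+\sqrt\mu)\bigr).
\]
\end{proposition}

\begin{proof}
Fixing $n\bmod P$ fixes $\mathbf a$, $\rho$ and the set $S=\{h\le H:(n+h,P)=1\}$, so Proposition~\ref{prop:local} applies. For the classes in Lemma~\ref{lem:small}(ii),
\[
\sum_ha_h^2\le(1+\eta)\Gamma^2HV\le\tfrac14(1-23\eta+o(1))VL\log x .
\]
By \eqref{eq:m}, the right side of \eqref{eq:budget} is at least $\frac14(1-19\eta-o(1))VL\log x$. So \eqref{eq:budget} holds for these classes. Hence $\E\delta\ll e^{-\eta L}$, and $\E\nu\gg1$ by \eqref{eq:a}. Lemmas~\ref{lem:transfer} and~\ref{lem:small}(iii) give
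\begin{equation}\label{eq:den}
\frac1x\sum_n\tilde\nu(n)=\E\nu+O(H^{-2})\gg1 .
\end{equation}

All $h\in S$ have amplitude $\Gamma$, and the law of the array $(\xi_{p,i})$ is invariant under permutations of the shifts. So $J=\rho\,\E'_h\lambda_{\mathbf a}^2$ has the same value for all $h\in S$. When $S$ is empty, put $J=(1+\Gamma)^2\rho\,\E'\lambda_{\mathbf a}^2$. Thus $J$ is a function of $n\bmod P$. By \eqref{eq:a}, \eqref{eq:b} and Lemma~\ref{lem:small}(i), we have $J\ll(1+|\Gamma|)^2$ and
\begin{equation}\label{eq:J}
\E J=(1+\Gamma)^2\,\E\nu+O\bigl((1+|\Gamma|)^2(\beta+H^{-2})+(|\Gamma|+\Gamma^2)e^{-\eta L}\bigr).
\end{equation}

Sum \eqref{eq:transfer} for $\tilde\nu$ over $h$, and let $C(\chi)$ be the resulting coefficient of $\vartheta(\chi)$. The condition $(n+h,PP')=1$ has probability $\gg1/\log x$, so replacing $\tilde\nu$ by $\nu$ changes $C(\chi)$ by $O(1/H)$. Factor the character induced by $\chi$ as $\chi_1\chi_2$, with moduli $P$ and $P'$. Then
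\[
C(\chi)=\frac1V\,\E\sum_{h\in S}\overline\chi_1(n+h)\,\rho\,\E'_h\bigl[\lambda_{\mathbf a}^2\,\overline\chi_2(n+h)\bigr]+O(1/H).
\]
If $\chi_2$ is non-principal, \eqref{eq:c} gives $C(\chi)\ll(1+|\Gamma|)^2/H$. Otherwise the main term is $V^{-1}\E\bigl[J\sum_{h\le H}\overline\chi_1(n+h)\bigr]$, to which we apply Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality. In all cases
\[
C(\chi)=H\,\E J\cdot\one_{\chi=\chi_0}+O\bigl((1+|\Gamma|)^2\sqrt{H/V}\bigr).
\]
By (G), $\sum_\chi|\vartheta(\chi)|\ll x$. Therefore
\[
\frac1x\sum_n\tilde\nu(n)N(n)=\mu\,\E J+O\bigl(\mu(1+|\Gamma|)^2(HV)^{-1/2}\bigr).
\]
Combine this with \eqref{eq:den} and \eqref{eq:J}. The weighted mean of $N$ equals $\mu(1+\Gamma)^2=(\sqrt\mu+\tau)^2$, with an error
\[
\ll(\mu+L)\bigl(\beta+(HV)^{-1/2}\bigr)+(\sqrt{\mu L}+L)e^{-\eta L}.
\]
By \eqref{eq:r} and \eqref{eq:beta},
\[
\mu\beta\ll\frac{r\log H}{\log x}\le e^{-\eta L},\qquad
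\frac\mu{\sqrt{HV}}\ll\sqrt{\frac{\mu\log H}{\log x}}\le\sqrt\mu\,e^{-L/2}.
\]
Also $L(\beta+(HV)^{-1/2})\ll H^{-\eta/2}\le e^{-\eta L/2}$. This gives the stated error.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:omega}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau_0=(\frac12-\varepsilon)\sqrt L$ and $\tau_1=(\frac12-\frac\varepsilon2)\sqrt L$. Choose $\eta\le\varepsilon/24$, so that $\tau_1^2\le(\frac14-6\eta)L$. Normalize $\tilde\nu$ to a probability measure on the integers in $(x,2x]$. We show that each inequality holds with probability $\gg1/H$ for a suitable $\tau$.

For \eqref{eq:up}, take $\tau=\tau_1$. By Proposition~\ref{prop:mean}, the mean of $N$ exceeds $(\sqrt\mu+\tau_0)^2$ by at least $1$. Since $N\le2H$, the claim follows.

For \eqref{eq:down}, suppose first that $\sqrt\mu\le\tau_1$, and take $\tau=-\sqrt\mu$. The mean of $N$ is then $o(1)$. Since $N\ge1$ whenever $N\ne0$, we have $N=0$ with probability at least $\frac12$. If $\sqrt\mu>\tau_1$, take $\tau=-\tau_1$. Then
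\[
(\sqrt\mu-\tau_0)^2-(\sqrt\mu-\tau_1)^2\ge(\tau_1-\tau_0)(\sqrt\mu-\tau_0)\gg_\varepsilon\sqrt{\mu L}.
\]
So the mean of $N$ is at most $(\sqrt\mu-\tau_0)^2-1$. As $\mu\le H$, Markov's inequality gives the claim.

In each case the set $\mathcal N$ of suitable $n$ satisfies $\sum_{n\in\mathcal N}\tilde\nu(n)\gg x/H$. By Cauchy--Schwarz and Lemma~\ref{lem:transfer}, $|\mathcal N|\gg x^{1-7\eta}H^{-2}$. Hence $|\mathcal N|\ge x^{1-\varepsilon}$ for large $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omega}]
Here $L=\log(\log x/\log H)\ge\log(1/\delta)$, and $L/\mu\to0$ as $x\to\infty$. Apply Theorem~\ref{thm:main} with $\varepsilon/4$, square the two inequalities and multiply by $\log x$. This gives \eqref{eq:omega} with room to spare. One of the two extreme values is at least as far from $H$ as from $\kappa H$, which gives the second assertion.

For the third, let $E(x)=\vartheta(2x)-\vartheta(x)-x$. If $E$ had constant sign from some point on, summing it over $x/2,x/4,\dots$ would bound $\vartheta(x)-x$ on one side. This contradicts Littlewood's theorem that $\vartheta(x)-x=\Omega_\pm(\sqrt x\log_3x)$ \cite[Section 15.2]{MV}. The jumps of $E$ have size at most $\log2x$, so $|E(x)|\le\log2x$ for arbitrarily large $x$. For these $x$ we have $|\kappa H-H|\le1$.
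\end{proof}

\section{Runs of congruent primes}

We now prove Theorem~\ref{thm:runs}. Take $\eta=\min\{1/100,\eta_0/6\}$, and allow implied constants to depend on $q$. Put
\[
\alpha=\frac1{\varphi(q)},\quad y=\frac\eta2\log x,\quad H=\lfloor y\log^2y\rfloor,\quad
s=\exp\Bigl(\frac{\log y\,\log_3y}{4\log_2y}\Bigr),\quad \mathcal R=\Bigl(\frac{\log s}{\log_2y}\Bigr)^{\alpha}.
\]
Then $L\sim\log y$, and we must find a run of length $\gg\mathcal R\log y$. Let $p_0\gg\log y$ be the prime in (G); if there is no exceptional character, take any prime $p_0>x$. Let $W$ be the least common multiple of $q$ and the primes $p\le y$ other than $p_0$. For large $x$ we have $W\le x^\eta$, $p_0\nmid W$ and $W/\varphi(W)\asymp\log y$. Call $h$ \emph{good} if $h\equiv a\pmod q$, and \emph{bad} otherwise.

\subsection{The preliminary sieve}

Following Shiu \cite{Shiu}, let $\mathcal U$ consist of the primes $p\ne p_0$ for which
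\[
p\le s,\quad p\equiv1\ (q),\qquad\text{or}\qquad y/s<p\le y,\quad p\equiv a\ (q).
\]
Put $W_0=W/\prod_{p\in\mathcal U}p$ and $\mathcal S=\{h\le H:(h,W_0)=1\}$. Let $m$ run over the integers composed of primes $p\le s$ with $p\equiv1\pmod q$. Mertens' theorem in progressions gives $\sum_m1/m\ll(\log s)^\alpha$, and $\sum_{m\le t}1/m\asymp(\log t)^\alpha$ for $3\le t\le s$.

The set $\mathcal S$ contains the distinct good numbers $mp$ with $m\le s$, $p\equiv a\pmod q$ and $H/2m<p\le H/m$. So it has $\gg H(\log s)^\alpha/\log y$ good elements.

An element of $\mathcal S$ has at most one prime factor above $y/s$. Each bad element is therefore of one of three kinds.
\begin{itemize}
\item Numbers $p_0^jm$ with $j\ge0$. With $u=\log H/\log s$, the number of integers up to $H$ with no prime factor above $s$ is $Hu^{-(1+o(1))u}=H(\log y)^{-4+o(1)}$ \cite{HT}. So there are $O(H/\log y)$ of these.
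\item Numbers $p_0^jmp$ with $j\ge1$ and $p>y/s$. There are $\ll H(\log s)^\alpha/(p_0\log y)\ll H/\log y$ of these.
\item Numbers $mp$ with $p>y$. Here $m\le\log^2y$, so there are $\ll H(\log_2y)^\alpha/\log y$ of these.
\end{itemize}
Thus the good elements outnumber the bad ones by a factor $\gg\mathcal R$.

Choose $b\bmod W$ uniformly subject to $b\equiv0\pmod{W_0}$. Call $h\le H$ a \emph{survivor} if $(b+h,W)=1$. Survivors lie in $\mathcal S$, and each element of $\mathcal S$ survives with the same probability $\prod_{p\in\mathcal U}(1-1/p)\gg(\log s)^{-\alpha}$. Let $G$ and $B$ be the numbers of good and bad survivors. The mean of $G$ is $\gg\mathcal R$ times the mean of $B$, and it is also $\gg y\log y\ge\mathcal Ry$. We can therefore fix $b$ with $G\gg\mathcal R(y+B)$.

Put $k=\lfloor(1-\eta)m_1\log R\rfloor$. By \eqref{eq:m}, $k\asymp y$. Split $[1,H]$ into at most $1+B/k$ intervals, each with at most $k$ bad survivors. One of them, say $I$, contains $\gg\mathcal Ry$ good survivors.

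\subsection{Removing the bad survivors}

Set $a_h=-1$ for the bad survivors in $I$, and $a_h=0$ for all other $h$. Then \eqref{eq:budget} holds. By \eqref{eq:r} and \eqref{eq:Phi},
\[
\nu(n)=WZ^{-1}\one_{n\equiv b\,(W)}\,\lambda_{\mathbf a}(n)^2
\]
is a sieve weight with base $W$. By \eqref{eq:a} and Lemma~\ref{lem:transfer}, $\sum_n\nu(n)\sim x$.

Let $h$ be a survivor. In \eqref{eq:transfer}, we bound the characters with $\cond\nmid W$ by \eqref{eq:c} and (G), and sum the others by orthogonality. This gives
\[
\frac1x\sum_n\nu(n)\theta(n+h)=\frac W{\varphi(W)}\Bigl(\kappa_h\frac{\E'_h\lambda_{\mathbf a}^2}Z+O(H^{-2})\Bigr),\qquad
\kappa_h=\frac{\varphi(W)}x\sum_{\substack{x<p\le2x\\ p\equiv b+h\,(W)}}\log p .
\]
Since $p_0\nmid W$, (G) gives $\kappa_h\asymp1$. By \eqref{eq:sigma}, \eqref{eq:a} and \eqref{eq:b}, the ratio $\E'_h\lambda_{\mathbf a}^2/Z$ is $1+o(1)$ for good survivors, and $O(e^{-\eta L})$ for bad survivors in $I$.

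Let $N_+(n)$ count the primes in $n+I$ that are congruent to $a$ modulo $q$, and let $N_-(n)$ count the others. If $\nu(n)\ne0$, then $q\mid n$, and these primes occur at good and bad survivors respectively. Under the weight $\nu$, the mean of $N_+$ is therefore $\gg\mathcal R\log y$, while the mean of $N_-$ is $\ll e^{-\eta L}\log y=o(1)$. So some $n$ satisfies
\[
N_+(n)\gg\mathcal R\log y\,\bigl(1+N_-(n)\bigr).
\]
The primes counted by $N_+(n)$ form at most $1+N_-(n)$ runs of consecutive primes. One of these runs has length $\gg\mathcal R\log y$, which proves Theorem~\ref{thm:runs}. \qed

\section{Supplementary Methods: small primes}

\subsection{Proof of Lemma~\ref{lem:var}}

For the principal character this is due to Hausman and Shapiro \cite{HS}. The following argument covers all characters. Let $\cond$ be the conductor of $\chi$, and expand $\chi$ in additive characters modulo $P$. By the Chinese remainder theorem and the size of Gauss sums, the coefficient at a reduced fraction $b/q$ has squared modulus $V^2\cond/\varphi(q)^2$ if $\cond\mid q$, and vanishes otherwise. By Parseval's identity, the mean square equals
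\[
V^2\cond\sum_{\substack{\cond\mid q\mid P\\ q>1}}\frac{F(q)}{\varphi(q)^2},\qquad
F(q)=\sum_{\substack{b\bmod q\\(b,q)=1}}\Bigl|\sum_{h\le H}e^{2\pi ibh/q}\Bigr|^2\ll\sum_{\substack{1\le b\le q/2\\(b,q)=1}}\min\Bigl\{H^2,\frac{q^2}{b^2}\Bigr\}.
\]

The upper bound sieve shows that the number of $b\le t$ coprime to $q$ is $\ll t\prod_{p\mid q,\,p\le t}(1-1/p)$. This is $\ll t\varphi(q)/q$ when $t\ge\log q$. Dyadic summation then gives $F(q)\ll H\varphi(q)$ when $q/H\ge\log q$. These moduli contribute
\[
\ll HV^2\cond\sum_{\cond\mid q\mid P}\frac1{\varphi(q)}=HV .
\]

The other moduli satisfy $q\le2H\log H$. For them we use $F(q)\ll q\min\{q,H\}$ and $q/\varphi(q)\ll\log_2H$. Writing $q=\cond j$, their contribution is
\[
\ll V^2(\log_2H)^2\sum_{j\le2H\log H/\cond}\frac{\min\{\cond j,H\}}j\ll HV^2(\log_2H)^3\ll HV .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:small} when $\log H\le(\log x)^{\eta/4}$}

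Take $w(m)=\one_{(m,P)=1}$. With $S=\{h\le H:(n+h,P)=1\}$ and $K=|S|$, we have $Z=(1+\beta)^K$. Let $\gamma=\beta/(1+\beta)$, let $j_0$ be the least even integer with $j_0\ge8r/V$, and put
\[
\rho=\sum_{j=0}^{j_0}(-\gamma)^j\binom Kj .
\]
Since $\beta H\le r/V$, the Bonferroni inequalities give
\[
0\le\rho-(1-\gamma)^K\le\frac{(\beta H)^{j_0+1}}{(j_0+1)!}\le\Bigl(\frac e8\Bigr)^{8r/V}\le e^{-r/V}\le\frac1Z .
\]
As $(1-\gamma)^K=1/Z$, we obtain $1\le\rho Z\le2$. By Lemma~\ref{lem:var} and Chebyshev's inequality, $K>(1+\eta)HV$ has probability $O(1/(HV))$. This proves (i) and (ii).

Expand $\rho$ over subsets of $S$, and $\lambda_{\mathbf a}$ by \eqref{eq:Phi}. Then $\nu$ is a sum of terms $c\,\one_{U\subseteq S}\,\Phi_A\Phi_{A'}$ with
\[
|U|\le k_0:=2r+j_0\ll(\log x)^{1-3\eta/4},\qquad
\sum|c|\le\bigl((H+1)\log x\bigr)^{k_0}\le\exp\bigl(O((\log x)^{1-\eta/2})\bigr).
\]
Let $\omega_U$ be the number of primes $p\le z$ dividing $\prod_{h\in U}(n+h)$, and put $M=\lfloor(\log x)^{1-\eta/3}\rfloor$. Brun's pure sieve gives
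\[
\Bigl|\one_{U\subseteq S}-\sum_{j<M}(-1)^j\binom{\omega_U}j\Bigr|\le\binom{\omega_U}M,\qquad
\E\binom{\omega_U}M\le\frac1{M!}\Bigl(\sum_{p\le z}\frac{k_0}p\Bigr)^M\le e^{-M}.
\]
Define $\tilde\nu$ by replacing each term of $\nu$ with its upper bound
\[
c\,\Phi_A\Phi_{A'}\sum_{j<M}(-1)^j\binom{\omega_U}j+|c|\,(\Phi_A^2+\Phi_{A'}^2)\binom{\omega_U}M .
\]
Then $\tilde\nu\ge\nu$. The residues modulo $P$ and $P'$ are independent, so \eqref{eq:Phi2} gives $\E(\tilde\nu-\nu)\le8e^{-M}\sum|c|\le(H\log x)^{-2}$.

Finally, $\binom{\omega_U}j$ is a sum of at most $(Hz)^j$ indicators of classes, to moduli that divide $P$ and are at most $z^j$. Since $(Hz)^M\le\exp(O((\log x)^{1-\eta/12}))=x^{o(1)}$, the function $\tilde\nu$ is a sieve weight. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:small} when $\log H>(\log x)^{\eta/4}$}

Now every fixed power of $\log x$ is $H^{o(1)}$, and so are $r$ and $1/V$. In this range we replace the exact indicator by a short divisor sum.

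\emph{The function $w$.} Put $D=H^{1/8}$ and $z_0=H^{c_0}$, where $0<c_0\le\frac18$ is a small constant. Let $P_0=\prod_{p\le z_0}p$ and $V_0=\varphi(P_0)/P_0$. Let $w_0(m)$ be Selberg's optimal divisor sum over $d\mid(m,P_0)$ with $d\le D$. Its coefficients are at most $1$ in absolute value, the coefficient of $d=1$ is $1$, and
\[
\E w_0^2=\Bigl(\sum_{d\mid P_0,\ d\le D}\frac1{\varphi(d)}\Bigr)^{-1}=V_0(1+O(c_0)).
\]
The last step is Markov's inequality: $\log d$ has mean $O(\log z_0)$ under the probability measure $V_0/\varphi(d)$ on the divisors of $P_0$.

Let $\omega(m)$ count the prime factors of $m$ in $(z_0,z]$, and put
\[
w_1=\sum_{j=0}^{j_1}(-1)^j\binom\omega j,\qquad w=w_0w_1 .
\]
Then $w_1=\one_{\omega=0}$ when $\omega\le j_1$, and always $|w_1|\le\min\{2^\omega,(1+\omega)^{j_1}\}$. For fixed $c_0$ the sum $\sum_{z_0<p\le z}1/p$ is bounded. So $V/V_0\gg1$, and $\E\,t^\omega\ll_t1$ for each $t\ge1$. In particular
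\[
\E w_1^2\le V/V_0+2^{-j_1}\E\,8^\omega=(V/V_0)\bigl(1+O_{c_0}(2^{-j_1})\bigr).
\]
Choosing first $c_0$ and then $j_1$ in terms of $\eta$, we obtain $\E w^2\le(1+\eta/2)V$.

\emph{Concentration.} Put $Y=\sum_{h\le H}w(n+h)^2$. We claim that
\begin{equation}\label{eq:conc}
|Y-\E Y|\le HV/r
\end{equation}
fails with probability $O(x^{-10})$. Define $Y^*$ like $Y$, with $\omega$ replaced by $\min\{\omega,\lceil\log^2x\rceil\}$. By the exponential moments of $\omega$, we have $Y^*=Y$ except with probability $O(x^{-10})$, and $\E w_1^2$ changes by $O(x^{-10})$. The truncated $w_1^2$ is bounded by some $\Delta=H^{o(1)}$.

Fix $n\bmod P_0$ and write $v_h=w_0(n+h)^2$. Expanding the square gives
\[
\sum_{h\le H}v_h=H\,\E w_0^2+O(D^2),\qquad\sum_{\substack{h\le H\\ h\equiv b\,(p)}}v_h\ll\frac Hp+D^2\quad(p>z_0).
\]
So the conditional mean of $Y^*$ is $\E Y+O(H^{1/4})$.

Now reveal the residues $n\bmod p$, for $z_0<p\le z$, one at a time. The martingale difference of $Y^*$ at $p$ is $O(\Delta(H/p+D^2))$, hence $O(\Delta H/z_0)$. As a function of $n\bmod p$ it is constant outside at most $H$ classes. The conditional variances therefore sum to
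\[
\ll\Delta^2\sum_{z_0<p\le z}\min\Bigl\{1,\frac Hp\Bigr\}\Bigl(\frac Hp+D^2\Bigr)^2\ll\Delta^2\sum_{z_0<p\le z}\Bigl(\frac{H^2}{p^2}+\frac{HD^4}p\Bigr)\ll\frac{\Delta^2H^2}{z_0}.
\]
Freedman's inequality \cite{Freedman} states that a martingale with differences at most $b$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp(-t^2/(2v+2bt))$. For $t=HV/2r$ this probability is at most $2\exp(-z_0H^{-o(1)})\ll x^{-10}$. This proves the claim.

\emph{The weights.} Let $\rho=e^{-\beta\E Y}$ when \eqref{eq:conc} holds, and $\rho=0$ otherwise. Put $\tilde\nu=e^{-\beta\E Y}\lambda_{\mathbf a}^2$. We have $u-u^2\le\log(1+u)\le u$ for $u\ge0$, and $\beta HV/r\le1$. So \eqref{eq:conc} implies
\[
-1-\beta^2\sum_hw(n+h)^4\le\log(\rho Z)\le1 .
\]
This proves (i). Next, $\E w^4\le D^4\,\E\,16^\omega\ll H^{1/2}$, so $\beta^2\sum_hw(n+h)^4$ has mean at most $H^{-1/2+o(1)}$. It exceeds $1$ with probability $O(H^{-1/3})$. Since $e^{-2}>\frac18$, and \eqref{eq:conc} implies $Y\le(1+\eta)HV$, we obtain (ii).

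The function $w(m)$ is a combination of indicators $\one_{d\mid m}$, with $d\mid P$, $d\le Dz^{j_1}=H^{O(1)}$ and coefficients at most $1$ in absolute value. When $\tilde\nu$ is expanded by \eqref{eq:Phi}, the moduli and the total size of the coefficients are at most $(H\log x)^{O(r)}=x^{o(1)}$. So $\tilde\nu$ is a sieve weight, and $0\le\tilde\nu\le x^{1/2}$ by Lemma~\ref{lem:transfer}. It equals $\nu$ when \eqref{eq:conc} holds, and $\nu=0$ otherwise. Hence $\tilde\nu\ge\nu$ and $\E(\tilde\nu-\nu)\ll x^{-9}$, which proves (iii). \qed

\end{document}
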